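\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}

\title{A short proof of the Courtade-Kumar conjecture for indicators of subcubes and their complements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Sarbu's theorem, which establishes the Courtade-Kumar conjecture for indicators of subcubes and their complements. Suppose that $\mathbf{X}$ is uniform on $\{0,1\}^n$ and that $\mathbf{Y}$ is obtained by flipping its bits independently, each with probability $0\le p\le\frac12$. If the Boolean function $f$, or its complement, tests whether $r\ge1$ given coordinates take prescribed values, we show that $\MI(f(\mathbf{X}),\mathbf{Y})\le r\,2^{1-r}(1-\Ent(p))\le 1-\Ent(p)$. Here, $\MI$ is the mutual information and $\Ent(p)$ is the binary entropy. The proof needs only the chain rule and the fact that conditioning does not increase entropy.
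\end{abstract}

\section{Introduction}
Kumar and Courtade \cite{Kumar2013}, \cite{Courtade2014} asked how much information one bit, computed from a uniformly distributed input to a memoryless binary symmetric channel, can carry about the whole output. They conjectured that, for the error probability $p$, it carries at most $1-\Ent(p)$, the amount carried by a single input coordinate. In 2017, Sarbu \cite{Sarbu2017} proved this bound for four classes of Boolean functions, in every dimension $n\ge2$ and for every $0\le p\le\frac12$. Her classes consist of indicators of subcubes and of their complements.

We obtain her theorem from the following observation. Once all the input bits but one are revealed, a Boolean function is either a constant or a copy of the remaining bit, possibly negated. It then carries either $0$ or exactly $1-\Ent(p)$ bits about the corresponding output. For a subcube, the expected number of coordinates of the second kind is at most one.

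The rest of this section reviews the earlier proofs and states the theorem. Section \ref{Proof} contains the proof, and Section \ref{Conc} discusses its scope.

\subsection{Prior work on the conjecture and on subcubes}
The proof in \cite{Sarbu2017} writes out the mutual information for the indicator of a point and compares two sums of $2^n(2^n-1)$ terms by Karamata's inequality. The required majorization is verified in five steps, with the help of three calculus estimates. Larger subcubes are then reduced to points.

Among the other partial results are the bound of \cite{Ordentlich2016} for balanced functions and the proof of \cite{Alex2016} for high noise. Strongly biased functions can be treated with the strong data processing inequality $\MI(f(\mathbf{X}),\mathbf{Y})\le(1-2p)^2\Ent(f(\mathbf{X}))$; see \cite{Erkip1996} and Corollary 3.3 of \cite{Ky2026}. That argument covers the subcubes with at least three fixed coordinates. With two fixed coordinates, it fails for $p$ near $\frac12$, because $\Ent(\frac14)>\frac{1}{2\ln2}$.

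Proofs of the conjecture for all Boolean functions appeared in 2026, in preprints by Ky and Tran \cite{Ky2026}, Chen et al.\ \cite{Chen2026}, Mahdavifar and Beirami \cite{Mahdavifar2026}, OpenAI \cite{OpenAI2026}, and Kramer and Saglam \cite{Kramer2026}; see also Corollary 7.2 of \cite{Half2026}. Each implies Sarbu's theorem, but through substantial analysis. For instance, \cite{Ky2026} combines entropy production and spectral estimates over six ranges of the noise. The induction in \cite{Kramer2026} rests on an inequality for three bits, whose proof takes four further lemmas on power series. We use none of these results.

Several earlier ideas are close to our argument. The expression $r\,2^{1-r}(1-\Ent(p))$ appears in Section 2 of Kindler, O'Donnell and Witmer \cite{Kindler2016}, where it is stated, without proof, to be the value of the mutual information for the AND of $r$ bits. It is not the exact value: for $r=2$ and $p=0$ it equals $1$, whereas the mutual information is $\Ent(\frac14)<1$. We prove that it is an upper bound.

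Our first step, conditioning on all the other coordinates, is the standard device behind Han's inequality and the entropy proof of the edge-isoperimetric inequality; see Chapter 4 of \cite{BLM2013}. Our second step expresses a conditional entropy through an influence. Its noiseless form is Theorem 4 of \cite{Heckel2011}. A noisy form is used for a single coordinate in the proof of Theorem 3.4 of \cite{Ky2026}, where the other coordinates are handled by entropy contraction. Thus, both ingredients of Lemma \ref{LemInf} below are known. What we add is that, applied to every coordinate, they suffice to prove the whole of Sarbu's theorem.

\subsection{Our contributions}
We prove the following form of Theorem 1 of \cite{Sarbu2017}. Her statement is the inequality between the two ends of (\ref{Main}).

\begin{Th}
\label{ThMain}
Fix $n\ge2$ and $0\le p\le\frac12$. Suppose that $\mathbf{X}=[X_1\ \ldots\ X_n]$ is uniform on $\{0,1\}^n$ and that a memoryless binary symmetric channel with error probability $p$ turns it into $\mathbf{Y}=[Y_1\ \ldots\ Y_n]$. Fix $1\le r\le n$ and $\mathbf{a}\in\{0,1\}^r$, and let $f:\{0,1\}^n\to\{0,1\}$ belong to one of the following classes:
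\begin{enumerate}
\item $r=n$, and $f(\mathbf{x})=1$ exactly when $\mathbf{x}=\mathbf{a}$;
\item $r=n$, and $f(\mathbf{x})=0$ exactly when $\mathbf{x}=\mathbf{a}$;
\item $r<n$, and $f(\mathbf{x})=1$ exactly when $[x_1\ \ldots\ x_r]=\mathbf{a}$;
\item $r<n$, and $f(\mathbf{x})=0$ exactly when $[x_1\ \ldots\ x_r]=\mathbf{a}$.
\end{enumerate}
Then,
\begin{equation}
\label{Main}
\MI(f(\mathbf{X}),\mathbf{Y})\le\frac{r}{2^{r-1}}\,(1-\Ent(p))\le1-\Ent(p).
\end{equation}
\end{Th}

\section{Proof of the conjecture for subcubes and their complements, $\forall n\ge2$ and $\forall\, 0\le p\le\frac12$}
\label{Proof}
Entropies are measured in bits. The pairs $(X_i,Y_i)$ are mutually independent, with $\Ent(Y_i)=1$ and $\Ent(Y_i\mid X_i)=\Ent(p)$.

The coordinate $i$ is called \emph{pivotal} at $\mathbf{x}$ if flipping $x_i$ changes $f(\mathbf{x})$. This property depends only on the coordinates $x_j$ with $j\ne i$. The \emph{influence} $\Inf_i(f)$ is the probability that $i$ is pivotal at $\mathbf{X}$.

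\begin{Lem}
\label{LemInf}
For $\mathbf{X}$ and $\mathbf{Y}$ as in Theorem \ref{ThMain} and any $f:\{0,1\}^n\to\{0,1\}$,
\[
\MI(f(\mathbf{X}),\mathbf{Y})\le(1-\Ent(p))\sum_{i=1}^n\Inf_i(f).
\]
\end{Lem}
\begin{IEEEproof}
Write $Z=f(\mathbf{X})$ and $\mathbf{W}_i=(X_j,Y_j)_{j\ne i}$. By the chain rule, and since conditioning does not increase entropy,
\begin{align}
\MI(Z,\mathbf{Y})&=n-\Ent(\mathbf{Y}\mid Z)\nonumber\\
&=\sum_{i=1}^n\bigl[1-\Ent(Y_i\mid Z,Y_1,\ldots,Y_{i-1})\bigr]\nonumber\\
&\le\sum_{i=1}^n\bigl[1-\Ent(Y_i\mid Z,\mathbf{W}_i)\bigr].\label{Chain}
\end{align}
Condition on a value $\mathbf{W}_i=\mathbf{w}$. This determines whether $i$ is pivotal and, by independence, leaves the distribution of $(X_i,Y_i)$ unchanged.
\begin{itemize}
\item If $i$ is not pivotal, then $Z$ is constant, so $\Ent(Y_i\mid Z,\mathbf{W}_i=\mathbf{w})=\Ent(Y_i)=1$.
\item If $i$ is pivotal, then $Z=X_i$ or $Z=1-X_i$, so $\Ent(Y_i\mid Z,\mathbf{W}_i=\mathbf{w})=\Ent(Y_i\mid X_i)=\Ent(p)$.
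\end{itemize}
Averaging over $\mathbf{w}$ shows that the $i$-th term of (\ref{Chain}) equals $(1-\Ent(p))\Inf_i(f)$.
\end{IEEEproof}

\subsection{Boolean functions from the four classes of Theorem \ref{ThMain}}
In each class, a coordinate $i>r$ is never pivotal. A coordinate $i\le r$ is pivotal exactly when $X_j=a_j$ for the other $r-1$ indices $j\le r$, which has probability $2^{1-r}$. Hence,
\[
\sum_{i=1}^n\Inf_i(f)=\frac{r}{2^{r-1}}\le1,
\]
and Lemma \ref{LemInf} gives (\ref{Main}). This completes the proof of Theorem \ref{ThMain}.\hfill$\blacksquare$

\subsection{A remark on the case of equality}
If $r=1$, then $Z$ is $X_1$ or $1-X_1$, and both inequalities in (\ref{Main}) are equalities. If $r\ge2$ and $p<\frac12$, the first one is strict.

To see this, condition on the value of $Z$ that corresponds to $[X_1\ \ldots\ X_r]\ne\mathbf{a}$. If $\mathbf{W}_1$ reveals that $X_j=a_j$ for all $2\le j\le r$, then $X_1\ne a_1$, and $Y_1=a_1$ with probability $p$. Otherwise, $X_1$ remains uniform, and $Y_1=a_1$ with probability $\frac12$. Both situations have positive probability, so $Y_1$ and $\mathbf{W}_1$ are not conditionally independent given $Z$. Therefore, $\Ent(Y_1\mid Z)>\Ent(Y_1\mid Z,\mathbf{W}_1)$, which makes (\ref{Chain}) strict.

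\section{Conclusions}
\label{Conc}
For indicators of subcubes and their complements, the Courtade-Kumar bound follows from one application of the chain rule and the inequality $r\le2^{r-1}$. The argument treats the four classes of \cite{Sarbu2017}, all dimensions and all error probabilities together. It requires no majorization, no calculus and no explicit formula for the mutual information, and it sharpens the bound by the factor $r\,2^{1-r}$.

The method does not prove the general conjecture. Lemma \ref{LemInf} holds for every Boolean function, but for $p<\frac12$ it yields the bound $1-\Ent(p)$ only when the influences sum to at most $1$. For the majority of three bits, their sum is already $\frac32$.

\end{document}
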